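\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HB}{\mathbf{H}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\OT}{\mathrm{OT}_\gamma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}

\title{The Sinkhorn Information Matrix without a Spectral Gap:\\
Faster Computation and Minimax Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sinkhorn information matrix (SIM), which preconditions the Sinkhorn natural gradient of Shen, Wang, Ribeiro and Hassani. They computed it to accuracy $\epsilon$ with $O(\log\frac1\epsilon)$ exact integrations and proved that its empirical version (eSIM) is stable. Both results hide factors exponential in the inverse regularization $1/\gamma$. For costs with a positive semidefinite Gibbs kernel, we reduce the number of integrations to $\mathrm{poly}(1/\gamma)+O(\log\log\frac1\epsilon)$. When only $n$ samples are available, we show that eSIM has error $\tilde O(N/\sqrt n+N^3/n)$, where $N$ is a covering number of the support at scale $\sqrt\gamma$. No density, connectivity or spectral gap is assumed. We prove a matching lower bound for all estimators. For the quadratic cost on the unit ball of $\R^q$, $q\ge2$, the minimax risk is $\min\{1,\gamma^{-q/2}n^{-1/2}+\gamma^{-3q/2}n^{-1}\}$ up to powers of $\log\frac1\gamma$.
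\end{abstract}

\section{Introduction}
A generative model is a family of measures $\alpha_\theta={T_\theta}_\sharp\mu$, $\theta\in\R^d$, obtained by pushing a latent law $\mu$ on $\mathcal Z$ to a compact set $\mathcal X\subset\R^q$. To minimize a loss $F(\theta)$ over such a family, Shen, Wang, Ribeiro and Hassani \cite{shen} proposed to move from the current parameter $\theta_0$ in the direction $-\HB^{-1}\nabla F(\theta_0)$, where
\begin{equation}
\HB=\nabla^2_\theta\,\mathcal S(\alpha_\theta,\alpha_{\theta_0})_{|\theta=\theta_0}
\end{equation}
and $\mathcal S$ is the Sinkhorn divergence with cost $c$ and regularization $\gamma$. The matrix $\HB$ is the \emph{Sinkhorn information matrix} (SIM).

The main theorem of \cite{shen} states that $O(\log\frac1\epsilon)$ function operations and integrations give SIM to accuracy $\epsilon$. Each step of that algorithm composes about $e^{M_c/\gamma}$ Sinkhorn maps, where $M_c=\max_{\mathcal X^2}c$. A companion theorem treats Monte Carlo integration. It bounds the error made by replacing $\mu$ with an empirical measure $\bar\mu$ by a multiple of the bounded Lipschitz distance $d_{bl}(\mu,\bar\mu)$. The multiple is again exponential in $M_c/\gamma$. Moreover, for a latent density in dimension $\bar q$, the distance decays no faster than $n^{-1/\bar q}$ \cite{dudley}.

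The obstacle behind these factors is that SIM involves the inverse of a Laplacian whose spectral gap can be exponentially small. We show that the cost of computing SIM need not scale with the inverse gap. Our contributions are as follows.
\begin{enumerate}
\item With exact integration, $O(\kappa^3\log\kappa+\log\log\frac1\epsilon)$ operations suffice, where $\kappa=2+M_c/\gamma$. If kernels may be applied to functions but not composed, the dependence on $\epsilon$ is $\log\frac1\epsilon/\log\log\frac1\epsilon$ (Theorem~\ref{thm:comp}).
\item With $n$ samples, the empirical SIM (eSIM) has error $\tilde O(N/\sqrt n+N^3/n)$ for every $\mu$, where $N$ is a covering number of the support of $\alpha_{\theta_0}$ at scale $\sqrt\gamma$. The bound does not depend on the latent dimension or on the number of parameters (Theorem~\ref{thm:upper}).
\item No estimator improves either term by more than logarithmic factors (Theorem~\ref{thm:lower}). In particular, the worst-case batch size is cubic in $N$.
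\end{enumerate}
The first result combines classical numerical methods with a suitable formula for SIM. The main work lies in the other two.

\medskip\noindent{\bf Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\osc f=\sup f-\inf f$. For an operator on functions, $\|\cdot\|_p$ is its norm on $L^p$. Constants in $C$, $O(\cdot)$, $\asymp$ and $\gtrsim$ are absolute, except in Appendix~\ref{app:lower}, where they may depend on $q$. The informal symbol $\tilde O$ hides powers of $\log N$ and the dependence on $q$ and on the constants $L,G$ below.

\section{Related Work on the Sinkhorn Information Matrix}
Lavenant, Luckhardt, Mordant, Schmitzer and Tamanini \cite{lavenant} expressed the Hessian of $\mathcal S$ through $(I-P^2)^{-1}$, where $P$ is the self-transport operator, and built a Riemannian geometry from it. Mordant and Xu \cite{mx} and Xu \cite{xu} studied its limit as $\gamma\to0$. They avoid the spectral gap by an $L^2$ projection onto discrete gradients. We use the same viewpoint, but sampling errors require $L^4$ and $L^\infty$ bounds on that projection. Li, Lu, Tao and Ye \cite{li} analyzed the ill-conditioning of the discrete Hessian and treated it by spectral truncation.

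For fixed $\gamma$, the rate $n^{-1/2}$ is familiar in entropic transport \cite{gln,gkrs}. Saidi, Gunsilius and Mena \cite{saidi} proved Hadamard differentiability of the Sinkhorn metric tensor for a class of costs and deduced $\sqrt n$ limit theorems. Rigollet and Stromme \cite{rs} gave finite-sample parametric rates for plans and maps, with constants exponential in $1/\gamma$. Stromme \cite{stromme} replaced such constants by single-scale covering numbers for values, maps and densities, with slower rates for the last two on general supports. Belomestny \cite{belomestny} obtained polynomial constants for potentials under a stability hypothesis on the Sinkhorn map. We know of no earlier finite-sample bound for SIM that is polynomial in $1/\gamma$ for arbitrary measures, and of no earlier minimax lower bound for SIM.

\section{Preliminaries}
Let $\OT(\alpha,\beta)=\min_\pi\int c\,d\pi+\gamma\mathrm{KL}(\pi\|\alpha\otimes\beta)$, the minimum being over couplings, and let
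\[
\mathcal S(\alpha,\beta)=\OT(\alpha,\beta)-\tfrac12\OT(\alpha,\alpha)-\tfrac12\OT(\beta,\beta).
\]
The following assumptions are in force throughout.
\begin{assumption}\label{ass:c}
The cost $c\in C^2(\R^q\times\R^q)$ is symmetric, nonnegative and zero on the diagonal. Both $\|\nabla^2_{11}c\|_{op}$ and $\|\nabla^2_{12}c\|_{op}$ are at most $L$. The kernel $e^{-c/\gamma}$ is positive semidefinite.
\end{assumption}
\begin{assumption}\label{ass:T}
Near $\theta_0$, the map $\theta\mapsto T_\theta$ is $C^2$ into the bounded measurable functions with the supremum norm, and $\|\nabla_\theta T_{\theta_0}(z)\|_{op}\le G$ for all $z$.
\end{assumption}
Positive semidefiniteness is not a listed hypothesis of \cite{shen}. It is the standard condition for the inequality $\mathcal S\ge0$ \cite{feydy}, on which their method rests. Assumption~\ref{ass:c} holds for $c=|x-y|^2$ with $L=2$. A quadratic cost composed with a smooth encoder is covered by absorbing the encoder into $T_\theta$. We need no continuity of $T_\theta$ in $z$.

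By rescaling $\theta$ we take $LG^2=1$, and we restore this factor in the theorems.

\paragraph{The Self-Transport Plan.}
For $z,z'\in\mathcal Z$ write $x,x'$ for their images under $T_{\theta_0}$, and $J,J'\in\R^{q\times d}$ for the Jacobians in $\theta$. Put $k(z,z')=e^{-c(x,x')/\gamma}$ and $kf=\int k(\cdot,z')f(z')\,d\mu(z')$. By the standard theory of the Schr\"odinger system (see \cite[Section 2]{lavenant}), there is a unique bounded positive $u$ with $u\cdot ku=1$, and
\[
d\pi(z,z')=u(z)k(z,z')u(z')\,d\mu(z)d\mu(z')
\]
is the optimal coupling of $\mu$ with itself. The operator $Pf=u\cdot k(uf)$ is Markov, and it is self-adjoint and positive semidefinite on $L^2(\mu)$. Since $e^{-\kappa}\le k\le1$, we have $1\le(\int u\,d\mu)^2\le e^\kappa$, and hence $|\log u|\le\kappa$.

\paragraph{The Covering Number.}
Define
\begin{equation}
N=\inf\sum_{A}\exp\Big(\frac1\gamma\sup_{A\times A}c\Big),\qquad\lambda=\log(eN),
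\end{equation}
where the infimum is over finite Borel partitions $\{A\}$ of $\operatorname{supp}\alpha_{\theta_0}$. Always $1\le N\le e^{M_c/\gamma}$. Since $c(x,y)\le\frac L2|x-y|^2$, the number $N$ is at most $e$ times the number of sets of diameter $\sqrt{2\gamma/L}$ needed to cover the support. For the quadratic cost on the unit ball this gives
\begin{equation}\label{eq:ball}
N\le e\,(1+4/\sqrt\gamma)^q.
\end{equation}
For a support of lower dimension, the exponent drops accordingly.

\section{Methodology}
We first write SIM in terms of two least-squares problems. Let $\nabla^\pm\phi(z,z')=\phi(z)\pm\phi(z')$ and
\begin{gather*}
a(z,z')=\gamma^{-1/2}J^\top\nabla_1c(x,x')\in\R^d,\qquad
a^\pm(z,z')=\tfrac12\big(a(z,z')\pm a(z',z)\big),\\
b(z,z')=\text{the symmetric part of }-J^\top\nabla^2_{12}c(x,x')J'.
\end{gather*}
Then $b(z,z')=b(z',z)$. A nonnegative function with $L$-Lipschitz gradient satisfies $|\nabla f|^2\le2Lf$, so
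\begin{equation}\label{eq:ab}
|a^\pm|^2\le2c/\gamma,\qquad\|b\|_{op}\le1,\qquad\|b\|_F\le\sqrt q.
\end{equation}
For a finite symmetric measure $\varpi$ on $\mathcal Z^2$, let $\phi^\pm:\mathcal Z\to\R^d$ minimize $\int|a^\pm-\nabla^\pm\phi|^2d\varpi$. Minimizers exist for all measures used below, which have finite support or a density bounded above and below. Set
\[
r^\pm=a^\pm-\nabla^\pm\phi^\pm,\qquad R^\pm(\varpi)=\int r^\pm(r^\pm)^\top d\varpi,\qquad
\Hs(\varpi)=\int b\,d\varpi+R^+(\varpi)-R^-(\varpi).
\]
\begin{proposition}[Expression of SIM]\label{prop:formula}
We have $\HB=\Hs(\pi)$.
\end{proposition}
This is a rearrangement of the known formulas \cite{shen,lavenant,mx}, and we derive it in Appendix~\ref{app:formula}. Its advantage is that $h^\top R^\pm(\varpi)h$ is a minimum of nonnegative integrals, hence monotone and homogeneous in $\varpi$. Therefore $(1-\delta)\varpi\le\varpi'\le(1+\delta)\varpi$ implies
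\begin{equation}\label{eq:relative}
\|\Hs(\varpi')-\Hs(\varpi)\|_{op}\le\delta\int\big(\|b\|_{op}+|a^+|^2+|a^-|^2\big)\,d\varpi,
\end{equation}
with no condition number.

Sampling is not a small relative perturbation, so we also need to bound the residuals themselves. The next two statements do this through the trace of $P$.
\begin{lemma}\label{lem:trace}
We have $\tr P\le N$, $\int e^{c/\gamma}d\pi\le N$ and $\|a^\pm\|^2_{L^8(\pi)}\le C\lambda$. Almost surely, the same bounds hold, with the same $N$, for every empirical measure of $\mu$.
\end{lemma}
\begin{proposition}[Least squares without a gap]\label{prop:gapfree}
Let $P$ be a symmetric, doubly stochastic, positive semidefinite $m\times m$ matrix with positive entries and $\tr P\le N$. Let $\pi=P/m$. Fix a sign, let $a_{jl}=\pm a_{lj}\in\R^d$ be any array, and let $\phi$ minimize $\|a-\nabla^\pm\phi\|_{L^2(\pi)}$. Then
\[
\|\nabla^\pm\phi\|_\infty\le CN\log(em)\,\|a\|_\infty,\qquad
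\|\nabla^\pm\phi\|_{L^4(\pi)}\le C\sqrt{N\lambda}\,\|a\|_{L^8(\pi)}.
\]
\end{proposition}
The minus sign is the delicate case. Every sufficiently long interval in the range of $\phi$ supports a function with Rayleigh quotient at least $1/2$ for $P$, and there can be at most $2N$ such functions with disjoint supports. The proof, in Appendix~\ref{app:gapfree}, uses the classical ball-growing argument. Level sets were used for the related $\ell_1$ bounds on electrical flows in expanders by Kelner and Maymounkov \cite{km}.

\section{Sinkhorn Information Matrix}
As in \cite{shen}, we count exact operations on functions. An \emph{operation} is a pointwise arithmetic operation, exponential or logarithm, or the integration of one variable against $\mu$. It acts on scalar, vector or matrix valued functions of at most three latent variables, starting from $k$, $a$ and $b$. Thus composing two kernels takes $O(1)$ operations. An operation is \emph{restricted} if it involves at most two variables. Restricted operations can apply a kernel to a function, as a Sinkhorn step does. Put
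\[
\omega(y)=\frac{y}{\log(2+y/N)}.
\]
In the next two propositions, $0<\delta\le1/10$ and $y=\log(1/\delta)$.
\begin{proposition}[Computation of the scaling $u$]\label{prop:u}
A function $\tilde u$ with $|\log(\tilde u/u)|\le\delta$ can be computed with $O(\kappa^3\log\kappa+\log y)$ operations, or with $O(\kappa^3\log\kappa+\omega(y))$ restricted operations.
\end{proposition}
\begin{proposition}[Computation of the residuals]\label{prop:r}
Given such a $\tilde u$, let $\tilde\pi$ have density $\tilde u(z)k(z,z')\tilde u(z')$. Then $\Hs(\tilde\pi)$ can be computed to within $C\lambda\delta$ in operator norm with $O(\kappa+\log y)$ operations, or with $O(\kappa N+\omega(y))$ restricted operations.
\end{proposition}
The proofs are in Appendix~\ref{app:sim}. They use the damped iteration of unbalanced transport \cite{cpsv}, Newton's method for symmetric scaling \cite{kk,kr}, Ulm's update of the inverse \cite{ulm}, and the superlinear convergence of conjugate gradients \cite{winther}.

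By \eqref{eq:relative} and Lemma~\ref{lem:trace}, $\|\Hs(\tilde\pi)-\HB\|_{op}\le C\lambda\delta$. Since $\lambda\le\kappa$, the choice $\delta=\epsilon/(C\kappa)$ gives the following theorem.
\begin{theorem}[Computability of SIM]\label{thm:comp}
For $0<\epsilon\le1/10$, a matrix $\HB_\epsilon$ with $\|\HB_\epsilon-\HB\|_{op}\le\epsilon LG^2$ can be computed with
\[
O\Big(\kappa^3\log\kappa+\log\log\frac1\epsilon\Big)\ \text{operations},
\]
and also with
\[
O\bigg(\kappa^3\log\kappa+\kappa N+\frac{\log(1/\epsilon)}{\log\big(2+N^{-1}\log(1/\epsilon)\big)}\bigg)\ \text{restricted operations}.
\]
\end{theorem}
In comparison, the schedule of \cite{shen} uses order $e^{M_c/\gamma}\log\frac1\epsilon$ Sinkhorn maps. Both of our counts are $o(\log\frac1\epsilon)$ for a fixed problem. We do not claim that they are optimal.

\section{Empirical Estimator of SIM}
Exact integrals are rarely available for a generative model. Let $z_1,z_2,\dots$ be independent with law $\mu$, and let $\bar\alpha_\theta=\frac1n\sum_{i\le n}\delta_{T_\theta(z_i)}$. The eSIM of \cite{shen} is
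\[
\bar\HB_n=\nabla^2_\theta\,\mathcal S(\bar\alpha_\theta,\bar\alpha_{\theta_0})_{|\theta=\theta_0}.
\]
We analyze this estimator as it stands, with no ridge term or spectral truncation.
\begin{theorem}[Accuracy of eSIM]\label{thm:upper}
For every $\mu$, $\gamma>0$ and $n\ge1$,
\[
\E\|\bar\HB_n-\HB\|_{op}\le CLG^2\min\bigg\{\lambda,\ \frac{N\lambda^2+\sqrt q}{\sqrt n}+\frac{N^3\lambda^4}{n}\bigg\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. We expand the effect of deleting one sample. The linear parts of these expansions form a reverse martingale, whose variance is controlled by the $L^4$ bound of Proposition~\ref{prop:gapfree}. The remainders are controlled by the $L^\infty$ bound together with leverage scores whose sum is $O(N)$.

Both powers of $N$ are necessary. Let $\mathbb B$ be the unit ball of $\R^q$ and consider
\begin{equation}\label{eq:model}
\mathcal Z=\mathbb B\times\mathbb B,\qquad T_\theta(x,v)=x+\theta v,\qquad\theta\in[-1,1],\quad\theta_0=0,\qquad c(x,y)=|x-y|^2.
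\end{equation}
Here a sample reveals a generated point and its derivative in $\theta$.
\begin{theorem}[Minimax lower bound]\label{thm:lower}
For each $q\ge2$ there are $c_q,\gamma_q>0$ such that, in the model \eqref{eq:model}, for all $\gamma\le\gamma_q$ and $n\ge1$,
\[
\inf_{\widehat\HB}\sup_\mu\E\big|\widehat\HB(z_1,\dots,z_n)-\HB\big|\ \ge\
\frac{c_q}{(\log\frac1\gamma)^{4+3q/2}}\min\bigg\{1,\ \frac{\gamma^{-q/2}}{\sqrt n}+\frac{\gamma^{-3q/2}}{n}\bigg\}.
\]
\end{theorem}
By \eqref{eq:ball} and Theorem~\ref{thm:upper}, eSIM attains this rate up to a power of $\log\frac1\gamma$, simultaneously for all $n$.

Up to logarithms, the hard instance is as follows. Mass moves along a folded curve of $N$ cells, so that $\phi^-$ differs by about $N$ between neighboring strands. About $N$ atoms, each of mass $N^{-3}$, bridge the strands. Their total effect on $R^-$ is $N\cdot N^{-3}\cdot N^2=1$, although each is rarely sampled. Appendix~\ref{app:lower} gives the construction and hides the masses by moment matching, a technique from \cite{lns,wy}.

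The lower bound concerns independent samples, and does not apply to algorithms that choose their latent points. The exact logarithmic factors and the minimax rate for $q=1$ are not determined here.

\section{Broader Impact}
This work is theoretical. It identifies the worst-case batch size needed to estimate SIM at a given regularization. Measures with more regular geometry may need far fewer samples.

\appendix
\section{Appendix on Methodology}
\subsection{Proof of Proposition \ref{prop:formula}}\label{app:formula}
Let $c_{\theta,\theta'}(z,z')=c(T_\theta z,T_{\theta'}z')$ and $V(\theta,\theta')=\OT(\alpha_\theta,\alpha_{\theta'})$. Pulling back the potentials shows that $V$ is the entropic transport cost from $\mu$ to $\mu$ for the cost $c_{\theta,\theta'}$.

At $(\theta_0,\theta_0)$, the map from potentials to marginal densities has derivative $(f,g)\mapsto\gamma^{-1}(f+Pg,Pf+g)$. The kernel of $P$ is bounded below, so $P$ strictly contracts oscillations. The derivative is therefore an isomorphism from bounded pairs modulo $(1,-1)$ onto bounded pairs with equal means. By the implicit function theorem, the potentials and $V$ are $C^2$. Since $V$ is symmetric, the definition of $\mathcal S$ gives $h^\top\HB h=-\partial\partial'V$, where $\partial,\partial'$ differentiate $\theta,\theta'$ in the direction $h$.

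By the envelope theorem, $\partial V=\int\partial c_{\theta,\theta'}\,d\pi_{\theta,\theta'}$. The $\partial'$-derivative of the log-density of the plan equals $-\gamma^{-1}\partial'c_{\theta,\theta'}$ plus a function of the form $f(z)+g(z')$. Because the marginals are fixed, it is orthogonal in $L^2(\pi)$ to all functions of this form. Let $Q$ be the projection onto their orthogonal complement. Then
\[
\partial\partial'V=\int\partial\partial'c_{\theta,\theta'}\,d\pi-\gamma^{-1}\langle Q\,\partial c_{\theta,\theta'},Q\,\partial'c_{\theta,\theta'}\rangle_{L^2(\pi)}.
\]
Here $\partial\partial'c_{\theta,\theta'}=-h^\top bh$, and the two first derivatives are $\sqrt\gamma\,h^\top(a^+\pm a^-)$. Symmetric and antisymmetric functions are orthogonal, so $Qa^\pm=r^\pm$ and the cross terms vanish. This proves the formula.\qed

\subsection{Proof of Lemma \ref{lem:trace}}
Let $A$ be a cell of a partition, let $A'=T_{\theta_0}^{-1}(A)$, and put $s=\sup_{A\times A}c/\gamma$. For $z\in A'$ we have $1=u(z)\,ku(z)\ge e^{-s}u(z)\int_{A'}u\,d\mu$. Hence $\int_{A'}u^2d\mu\le e^s$. Summing over cells gives $\tr P=\int u^2d\mu\le N$. Next, $\int e^{c/\gamma}d\pi=(\int u\,d\mu)^2\le N$. Thus $\pi(c/\gamma>\log N+t)\le e^{-t}$, and \eqref{eq:ab} gives the moment bound. The argument applies to any measure whose image is carried by $\operatorname{supp}\alpha_{\theta_0}$.\qed

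\subsection{Two auxiliary lemmas}
\begin{lemma}\label{lem:resolvent}
Let $P$ be a positive semidefinite operator on a probability space, with a symmetric kernel taking values in $[0,A]$, $A\ge1$, and with $P1\le1$. Put $S=(I-P)/2$. Then
\[
\|S^t\|_\infty\le\min\{1,2^{-t}(1+t\sqrt A)\},\qquad\|(I+P)^{-1}\|_\infty\le C\log(eA),\qquad\|(I+P)^{-1}\|_4\le C.
\]
\end{lemma}
\begin{proof}
We have $\|S\|_\infty\le1$ and $\|S\|_2\le1/2$, so $\|S\|_4\le2^{-1/2}$ by interpolation. Also $S^t=2^{-t}\big(I-P\sum_{s<t}(I-P)^s\big)$, and $P$ maps $L^2$ to $L^\infty$ with norm at most $\sqrt A$. This gives the first bound. The others follow from $(I+P)^{-1}=\frac12\sum_{t\ge0}S^t$.
\end{proof}

\begin{lemma}\label{lem:delete}
Let $P$ be a symmetric matrix with positive entries and row sums $w_j$, and let $\mathcal I$ be a set of indices. Suppose that $\eta>-1$ vanishes on $\mathcal I$ and that the matrix $\big((1+\eta_j)P_{jl}(1+\eta_l)\big)_{j,l\notin\mathcal I}$ has row sums $w_j$. Then
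\[
\sum_j\frac{w_j\eta_j^2}{1+\eta_j}+\eta^\top P\eta=\eta^\top P1_{\mathcal I}.
\]
\end{lemma}
\begin{proof}
For $j\notin\mathcal I$ the hypothesis reads $(P\eta)_j=(P1_{\mathcal I})_j-w_j\eta_j/(1+\eta_j)$. Multiply by $\eta_j$ and sum.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gapfree}}\label{app:gapfree}
We first take $d=1$. For the plus sign, $\phi=(I+P)^{-1}\bar a$ with $\bar a_j=\sum_lP_{jl}a_{jl}$. Both bounds then follow from Lemma~\ref{lem:resolvent} with $A=m$.

For the minus sign, write $\nabla=\nabla^-$ and assume $|a|\le1$. The residual $a-\nabla\phi$ is orthogonal to $\nabla g(\phi)$ for every function $g$. If $g$ is nondecreasing, this gives
\begin{equation}\label{eq:test}
\sum_{j,l}P_{jl}\big(|\phi_j-\phi_l|-1\big)\,|g(\phi_j)-g(\phi_l)|\le0.
\end{equation}
For $t\in\R$, integers $i\ge1$ and $0<s\le1$, define
\[
n_i(t)=\#\{j:|\phi_j-t|\le2i\},\qquad E_s=\{t:n_1(t)\ge sm\},\qquad \mathrm{cut}(t)=\sum_{\phi_l\le t<\phi_j}P_{jl}.
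\]

\paragraph{Bounding the cuts.}
Take $g=1_{(t,\infty)}$ in \eqref{eq:test}. The pairs in $\mathrm{cut}(t)$ have weighted mean length $|\phi_j-\phi_l|$ at most $1$. So pairs of length at most $2$ carry at least half of their weight. Since the rows of $P$ sum to one,
\begin{equation}\label{eq:cut}
\mathrm{cut}(t)\le2n_1(t).
\end{equation}

\paragraph{Bounding the length of $E_s$.}
Fix $t\in E_s$. Since $sm\le n_1(t)$ and $n_i(t)\le m$ for all $i$, some $i\le1+\log_2(1/s)$ satisfies $n_{i+1}(t)\le2n_i(t)$. Put $\rho=2i+2$ and $\chi_j=(\rho-|\phi_j-t|)_+$. Apply \eqref{eq:test} with $g$ the projection onto $[t-\rho,t+\rho]$.

A pair with both values outside this interval contributes a nonnegative amount to \eqref{eq:test} and has $\nabla\chi=0$. Let $\sum'$ run over the other pairs, whose total weight is at most $2n_{i+1}(t)$. Since $g$ is $1$-Lipschitz, $\sum'P|\nabla g(\phi)|^2\le\sum'P|\nabla g(\phi)|$. By Cauchy--Schwarz, $\sum'P|\nabla g(\phi)|^2\le2n_{i+1}(t)$. As $|\nabla\chi|\le|\nabla g(\phi)|$,
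\[
\chi^\top(I-P)\chi=\tfrac12\sum P(\nabla\chi)^2\le n_{i+1}(t)\le2n_i(t)\le\tfrac12|\chi|^2.
\]
Thus $\chi\ne0$ and $\chi^\top P\chi\ge\frac12|\chi|^2$.

Let $\rho_s=4+2\log_2(1/s)$. Points of $E_s$ that are at least $2\rho_s$ apart give vectors $\chi$ with disjoint supports. Since $P\succeq0$ and $\tr P\le N$, a set of such points has at most $2N$ elements. Hence the Lebesgue measure of $E_s$ satisfies
\begin{equation}\label{eq:Es}
|E_s|\le8N\rho_s\le CN\log(e/s).
\end{equation}

\paragraph{The $L^\infty$ bound.}
If $\min\phi\le t<\max\phi$, then $\mathrm{cut}(t)>0$, so $t\in E_{1/m}$ by \eqref{eq:cut}. Hence $\osc\phi\le CN\log(em)$.

\paragraph{The $L^4$ bound.}
At most $|E_s|$ of the interval between $\phi_j$ and $\phi_l$ lies in $E_s$. By \eqref{eq:cut} and \eqref{eq:Es},
\[
\int\big(|\nabla\phi|-|E_s|\big)_+d\pi\le\frac2m\int_{E_s^c}\mathrm{cut}(t)\,dt\le4\int_{E_s^c}\frac{n_1(t)}m\,dt\le4\int_0^s|E_{s'}|\,ds'\le CNs\log(e/s).
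\]
Markov's inequality gives $\pi\big(|\nabla\phi|>CN\log(e/s)\big)\le s$ for all $s$. Let $\Pi$ be the orthogonal projection onto gradients in $L^2(\pi)$. It annihilates symmetric arrays, so we have shown that $\|\Pi\|_{L^\infty\to L^p}\le CNp$ for $p\ge1$.

Interpolate this with $\|\Pi\|_2\le1$ by the Riesz--Thorin theorem, taking $p=6+\log N$ and weight $\vartheta=\frac12+\frac1{p-2}$. The target exponent is $4$ and the source exponent is $2/(1-\vartheta)\le8$. Hence
\[
\|\Pi\|_{L^8\to L^4}\le(CNp)^\vartheta\le C\sqrt{N\lambda}.
\]

\paragraph{Vector-valued arrays.}
The $L^\infty$ bound follows by projecting onto unit vectors. For the $L^4$ bound, let $h$ be standard Gaussian in $\R^d$. The scalar bound and Jensen's inequality give
\[
3\|\nabla^\pm\phi\|_4^4=\E\|h^\top\nabla^\pm\phi\|_4^4\le C(N\lambda)^2\big(\E\|h^\top a\|_8^8\big)^{1/2}\le C(N\lambda)^2\|a\|_8^4.
\]
This completes the proof.\qed

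\section{Appendix on SIM}\label{app:sim}
The function $\omega$ is increasing and subadditive, and it satisfies $\omega(y)\le2y$ and $\omega(2y)\ge\frac43\omega(y)$.
\begin{lemma}\label{lem:cg}
Let $K\succeq0$ with $\tr K\le2N$, and let $y\ge1$. Conjugate gradients, started at zero, reach relative error $e^{-y}$ in the energy norm
\begin{enumerate}
\item[(i)] for $I+K$ in $O(\omega(y))$ steps, if $\|K\|_2\le2$;
\item[(ii)] for $I-K$ in $O(\kappa N+\omega(y))$ steps, if $\|K\|_2\le1-e^{-C\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The relative error after $t$ steps is at most the maximum of $|p|$ on the spectrum, for any polynomial $p$ of degree at most $t$ with $p(0)=1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K$, and let $p$ vanish at $1\pm\sigma_1,\dots,1\pm\sigma_t$. The error is then at most $\prod_{l\le t}\sigma_l/(1\pm\sigma_l)$.

We have $\prod_{l\le t}\sigma_l\le(2N/t)^t$, and at most $4N$ eigenvalues exceed $1/2$. So the error is at most $(2N/t)^t$ in case (i), and at most $e^{C\kappa N}(4N/t)^t$ in case (ii). Moreover, $(4N/t)^t\le e^{-y}$ once $t\ge C(N+\omega(y))$. Applying this with $y+C\kappa N$ in place of $y$ proves (ii). It also proves (i) when $y\ge N$. When $y<N$ we have $\omega(y)\asymp y$, and (i) is the usual geometric rate for condition number at most $3$.
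\end{proof}

\subsection{Proof of Proposition \ref{prop:u}}
For an iterate $u_j$, put $P_jf=u_j\cdot k(u_jf)$ and $\rho_j=P_j1$. Let $\Lambda=C_0\kappa$ with $C_0$ a large absolute constant. Let $\varepsilon_j=2^{-2^j}/50$, so that $\varepsilon_0=1/100$ and $\varepsilon_{j+1}=50\varepsilon_j^2$.

\paragraph{Initialization.}
Let $\vartheta=\varepsilon_0/(8\kappa\Lambda^2)$. The map $w\mapsto-(1-\vartheta)\log(ke^w)$ contracts the supremum norm by $1-\vartheta$. Its fixed point $w_*$ satisfies
\[
\osc w_*\le\kappa,\qquad\sup w_*\le(1-\vartheta)(\kappa-\inf w_*),\qquad\inf w_*\ge-(1-\vartheta)\sup w_*.
\]
The first two inequalities give $\sup w_*\le\kappa$, and the third then gives $|w_*|\le\kappa$. Starting from zero, $O(\kappa^3\log\kappa)$ iterations produce $w$ with $|w-w_*|\le\vartheta\kappa$. Since $w_*+\log(ke^{w_*})=-\vartheta w_*/(1-\vartheta)$, we get $|w+\log(ke^w)|\le4\vartheta\kappa$.

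Set $u_0=e^{w-2\vartheta\kappa}$. Then $1-\varepsilon_0/\Lambda^2\le\rho_0\le1$ and $|\log u_0|\le2\kappa$. By Lemma~\ref{lem:resolvent}, $\|(I+P_0)^{-1}\|_\infty\le\Lambda/4$ if $C_0$ is large enough.

\paragraph{Inexact Newton steps.}
Set $u_{j+1}=u_j(1+\eta_j)$, where $\eta_j$ is any function whose residual satisfies
\begin{equation}\label{eq:newton}
\zeta_j:=1-\rho_j-(I+P_j)\eta_j,\qquad\|\zeta_j\|_\infty\le\varepsilon_j^2/\Lambda^2.
\end{equation}
We claim that $\|1-\rho_j\|_\infty\le\varepsilon_j/\Lambda^2$ and $\|(I+P_j)^{-1}\|_\infty\le\Lambda/2$ for all $j$. Assume this up to $j$. Then $\|\eta_j\|_\infty\le\varepsilon_j/\Lambda$, and
\[
\rho_{j+1}=(1+\eta_j)(\rho_j+P_j\eta_j)=(1+\eta_j)(1-\eta_j-\zeta_j).
\]
So $\|1-\rho_{j+1}\|_\infty\le3\varepsilon_j^2/\Lambda^2$. Also $\|P_{j+1}-P_j\|_\infty\le6\varepsilon_j/\Lambda$. Hence $\|P_{j+1}-P_0\|_\infty\le1/\Lambda$, and a Neumann series bounds the inverse. This proves the claim.

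The iterates converge uniformly to a positive solution of $u\cdot ku=1$, hence to $u$, and $|\log(u_j/u)|\le4\varepsilon_j$. We may therefore stop at an index $j$ with $2^j=O(y)$.

\paragraph{Implementation with general operations.}
We maintain $B_j$, a multiple of the identity plus a kernel operator, with $\|I-(I+P_j)B_j\|_\infty\le\varepsilon_j$. Then $\eta_j=B_j(1-\rho_j)$ satisfies \eqref{eq:newton}.

Take $B_0=\frac12\sum_{s<t}S^s$ with $S=(I-P_0)/2$. Its defect is $S^t$, so $t=O(\kappa)$ suffices by Lemma~\ref{lem:resolvent}. Since $\|B_j\|_\infty\le\Lambda$, we have $\|I-(I+P_{j+1})B_j\|_\infty\le7\varepsilon_j$. The update $B_{j+1}=B_j\big(2I-(I+P_{j+1})B_j\big)$ squares this defect, and $49\varepsilon_j^2\le\varepsilon_{j+1}$. Each step takes $O(1)$ operations.

\paragraph{Implementation with restricted operations.}
Any finite sequence of steps can be continued by exact ones. So $|\log(u_j/u)|\le4\varepsilon_j$ holds at each stage, and $\tr P_j\le2N$. Solve $(I+P_j)\eta=1-\rho_j$ by conjugate gradients, and then add the residual $\zeta$ to $\eta$. The new residual is $-P_j\zeta$, and $\|P_j\zeta\|_\infty\le e^{C\kappa}\|\zeta\|_2$. By Lemma~\ref{lem:cg}(i), $O(\omega(\kappa+2^j))$ steps ensure \eqref{eq:newton}. The sum of these counts over $j$ is $O(\kappa\log\kappa+\omega(y))$.\qed

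\subsection{Proof of Proposition \ref{prop:r}}
Let $K$ be the Markov operator of $\tilde\pi$. It is positive semidefinite on $L^2$ of the marginal, and $\tr K\le e^{4\delta}N\le2N$. Its kernel is at least $e^{-C\kappa}$, so $\|K\|_2\le1-e^{-C\kappa}$ on centered functions. The normal equations are $(I\pm K)\phi^\pm=\bar a^\pm$, where $\bar a^\pm(z)$ is the conditional mean of $a^\pm(z,\cdot)$. The function $\bar a^-$ is centered.

Solve each coordinate to relative error $\delta$ in the energy norm, and call the error $e^\pm$. By orthogonality, the resulting residual matrix exceeds $R^\pm(\tilde\pi)$ by $\int(\nabla^\pm e^\pm)(\nabla^\pm e^\pm)^\top d\tilde\pi$. The trace of this excess is at most $\delta^2\int|a^\pm|^2d\tilde\pi\le C\lambda\delta^2$.

Lemma~\ref{lem:cg}, run on all coordinates in parallel, gives the restricted count. For the general count, put $S=(I\mp K)/2$ and use
\[
\frac12\sum_{s<2^t}S^s=\frac12\prod_{l<t}\big(I+S^{2^l}\big).
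\]
This takes $O(t)$ operations and has relative error at most $(1-e^{-C\kappa})^{2^t}$. So $t=O(\kappa+\log y)$ suffices.\qed

\section{Appendix on eSIM}\label{app:upper}
Fix $n$ and put $\tau=\lambda+2\log n$. For $m\ge n$, define $\tilde\HB_m$ by the formula of Proposition~\ref{prop:formula} for the first $m$ samples, with $a^\pm$ replaced by $\tilde a^\pm=a^\pm1\{c\le\gamma\tau\}$. This truncation is used only in the proof.

By \eqref{eq:ab} and Lemma~\ref{lem:trace}, $|\tilde a^\pm|^2\le2\tau$ and $\|a^\pm-\tilde a^\pm\|_2^2\le2\tau e^{-\tau}N\le\tau/n^2$ under every empirical plan. Since projections contract $L^2$,
\begin{equation}\label{eq:trunc}
\|\tilde\HB_m-\bar\HB_m\|_{op}\le C\tau/n\qquad(m\ge n).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
We need two lemmas, proved below.
\begin{lemma}\label{lem:jack}
Let $m>n$ and $F=m\tilde\HB_m$. Let $F^{(i)}$ be $m-1$ times the truncated matrix of the sample with $z_i$ removed. Then $F^{(i)}=F-2\beta_i+E_i$, where the matrices $\beta_i,E_i$ are equivariant under permutations of the sample and satisfy
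\[
2\sum_i\beta_i=F,\qquad\frac1m\sum_i\|\beta_i\|_F^2\le C(q+N^2\lambda^4),\qquad\sum_i\|E_i\|_{op}\le C\tau N^3\log^3(em).
\]
\end{lemma}
\begin{lemma}\label{lem:consistent}
Almost surely, $\bar\HB_m\to\HB$ as $m\to\infty$.
\end{lemma}

Taking $i=m$ in Lemma~\ref{lem:jack} gives
\[
\tilde\HB_{m-1}-\tilde\HB_m=\xi_m+\frac{E_m}{m-1},\qquad\xi_m=\frac{F/m-2\beta_m}{m-1}.
\]
Let $\mathcal F_m$ be generated by the unordered sample $\{z_1,\dots,z_m\}$ and by $z_{m+1},z_{m+2},\dots$. These $\sigma$-fields decrease, and $\xi_m$ is $\mathcal F_{m-1}$-measurable. Given $\mathcal F_m$, the point $z_m$ is uniform in the unordered sample. Thus $\E[\xi_m\mid\mathcal F_m]=0$, and the $\xi_m$ are orthogonal for the Frobenius inner product. By exchangeability,
\[
\E\|\xi_m\|_F^2\le\frac{C(q+N^2\lambda^4)}{m^2},\qquad\frac{\E\|E_m\|_{op}}{m-1}\le\frac{C\tau N^3\log^3(em)}{m^2}.
\]
Sum over $n<m\le m'$, apply \eqref{eq:trunc} at both ends, and let $m'\to\infty$. Lemma~\ref{lem:consistent} and Fatou's lemma give
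\[
\E\|\bar\HB_n-\HB\|_{op}\le C\,\frac{\sqrt q+N\lambda^2}{\sqrt n}+C\,\frac{\tau N^3\log^3(en)}n.
\]
If $n\le(eN)^8$, the last term is at most $CN^3\lambda^4/n$. Otherwise it is at most $CNn^{-3/4}\log^4(en)\le CN/\sqrt n$. Finally, Proposition~\ref{prop:formula} and Lemma~\ref{lem:trace} show that $\HB$ and $\bar\HB_n$ both have norm at most $C\lambda$.\qed

\subsection{Proof of Lemma \ref{lem:jack}}
Let $P$ be $m$ times the empirical plan, so that Proposition~\ref{prop:gapfree} applies to it. In this proof, $\phi^\pm$ and $r^\pm$ refer to the truncated arrays. Put
\[
g=b+r^+(r^+)^\top-r^-(r^-)^\top,\qquad\bar g_j=\sum_lP_{jl}g_{jl},\qquad\beta=(I+P)^{-1}\bar g.
\]
Then $g_{jl}=g_{lj}$ and $F=\sum_j\bar g_j=2\sum_j\beta_j$. Since $\|(I+P)^{-1}\|_2\le1$, Proposition~\ref{prop:gapfree} and Lemma~\ref{lem:trace} give
\[
\frac1m\sum_j\|\beta_j\|_F^2\le\frac1m\sum_{j,l}P_{jl}\|g_{jl}\|_F^2\le C\big(q+\|r^+\|_4^4+\|r^-\|_4^4\big)\le C(q+N^2\lambda^4).
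\]

It remains to bound $E_i:=F^{(i)}-F+2\beta_i$. Primes denote objects for the sample without $z_i$, and $P'$ is extended by a zero row and column. Let $B=C\sqrt\tau N\log(em)$. By Proposition~\ref{prop:gapfree}, $B$ bounds $|r^\pm|$, $|\nabla^\pm\phi^\pm|$ and their primed versions. Hence $\|g_{jl}\|_{op}\le CB^2$, and Lemma~\ref{lem:resolvent} gives $\|\beta_j\|_{op}\le CB^2\log(em)$.

Put $\psi^\pm=\phi'^\pm-\phi^\pm$ away from $i$. Then $r^\pm=r'^\pm+\nabla^\pm\psi^\pm$ is an orthogonal decomposition for $P'$. Therefore
\begin{equation}\label{eq:split}
F^{(i)}=\sum P'g-Y^++Y^-,\qquad Y^\pm=\sum P'(\nabla^\pm\psi^\pm)(\nabla^\pm\psi^\pm)^\top.
\end{equation}

\paragraph{The change of the plan.}
Let $e_i$ be the $i$th coordinate vector. We have $P'_{jl}=(1+\zeta_j)P_{jl}(1+\zeta_l)$, where $\zeta=\eta-e_i$ for some $\eta>-1$ with $\eta_i=0$. Lemma~\ref{lem:delete} and Cauchy--Schwarz give
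\[
\sum_j\frac{\eta_j^2}{1+\eta_j}+\eta^\top P\eta=(P\eta)_i\le\sqrt{P_{ii}}\sqrt{\eta^\top P\eta}.
\]
Thus $\sum_j\eta_j^2/(1+\eta_j)\le P_{ii}/4$ and $0\le(P\eta)_i\le P_{ii}$. As $P_{ii}\le1$, it follows that
\begin{equation}\label{eq:eta}
\tfrac12\le1+\eta_j\le2,\qquad|\eta|^2\le P_{ii}.
\end{equation}
Write $(I+P)\zeta=-e_i+\varrho$. The row constraints give $\varrho_j=\eta_j^2/(1+\eta_j)$ for $j\ne i$, while $\varrho_i=(P\eta)_i-P_{ii}$. So $\sum_j|\varrho_j|\le2P_{ii}$. Also $\sum P_{jl}|\zeta_j\zeta_l|\le(|\eta|+\sqrt{P_{ii}})^2\le4P_{ii}$. Expanding $P'$, we obtain
\begin{equation}\label{eq:linear}
\Big\|\sum P'g-F+2\beta_i\Big\|_{op}=\Big\|2\sum_j\varrho_j\beta_j+\sum_{j,l}P_{jl}\zeta_j\zeta_lg_{jl}\Big\|_{op}\le CB^2\log(em)P_{ii}.
\end{equation}

\paragraph{Leverage scores.}
For $f\in\R^m$ put
\[
\En_i(f)=\sum_lP_{il}(f_i-f_l)^2,\qquad\En(f)=\sum_i\En_i(f)=2f^\top(I-P)f.
\]
Let $V$ be the span of the eigenvectors of $P$ with eigenvalue above $1/2$, so that $\dim V\le2N$. Define $s_i=P_{ii}+\sum_f\En_i(f)$, where $f$ runs over an $\En$-orthonormal basis of $V$ modulo constants. Then $\sum_is_i\le3N$. If $\psi=\psi^\flat+\psi^\sharp$ with $\psi^\flat\in V$ and $\psi^\sharp\perp V$, then
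\begin{equation}\label{eq:lev}
\En_i(\psi^\flat)\le s_i\En(\psi),\qquad|\psi^\sharp|^2\le\En(\psi),\qquad\sum_lP_{il}^2\le P_{ii}\le s_i.
\end{equation}
The last inequality uses $P^2\preceq P$. We now show that $\|Y^\pm\|_{op}\le CB^2s_i$.

\paragraph{The change of the minimizers.}
Project $r^\pm$ and $\psi^\pm$ onto a unit vector $h$, call the resulting scalar objects $r$ and $\psi$, and put $X=h^\top Y^\pm h$. For any value assigned to $\psi_i$, the two sets of normal equations give
\[
X=\sum P'r\,\nabla^\pm\psi=\sum(P'-P)\,r\,\nabla^\pm\psi.
\]
For $j,l\ne i$, \eqref{eq:eta} gives $|P'_{jl}-P_{jl}|\le2P_{jl}(|\eta_j|+|\eta_l|)$ and $P_{jl}\le4P'_{jl}$. By Cauchy--Schwarz, these pairs contribute at most $CB\sqrt{s_iX}$. We choose $\psi_i$ below so that $(\nabla^\pm\psi)_{ii}=0$. Then
\begin{equation}\label{eq:X}
X\le CB\sqrt{s_iX}+2\Big|\sum_lP_{il}r_{il}(\psi_i\pm\psi_l)\Big|.
\end{equation}

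For the plus sign, take $\psi_i=0$. Then $X=2\psi^\top(I+P')\psi\ge2|\psi|^2$. By \eqref{eq:lev}, the last term of \eqref{eq:X} is at most $2B\sqrt{s_iX}$. Hence $X\le CB^2s_i$.

For the minus sign, take $\psi_i=\sum_{l\ne i}P_{il}\psi_l/(1-P_{ii})$. Then $\osc\psi\le2B$, so \eqref{eq:X} gives $X\le CB^2(s_i+1)$. This suffices if $s_i>1/256$.

Suppose that $s_i\le1/256$. Our choice of $\psi_i$ gives $\En_i(\psi)=\min_t\sum_lP_{il}(\psi_l-t)^2$. Take $t=\psi_i^\flat$ and use $\max_lP_{il}\le\sqrt{s_i}$. By \eqref{eq:lev},
\[
\En_i(\psi)\le2(s_i+\sqrt{s_i})\,\En(\psi)\le\tfrac14\En(\psi).
\]
Since $\En(\psi)\le4X+2\En_i(\psi)$, we get $\En(\psi)\le8X$. The normal equation at $i$ reads $\sum_lP_{il}r_{il}=0$. So the last term of \eqref{eq:X} is at most
\[
2B\sum_lP_{il}|\psi_l-\psi_i^\flat|\le2B\Big(\En_i(\psi^\flat)^{1/2}+\sqrt{s_i}\,|\psi^\sharp|\Big)\le CB\sqrt{s_iX}.
\]
Again $X\le CB^2s_i$.

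Together with \eqref{eq:split} and \eqref{eq:linear}, this gives $\|E_i\|_{op}\le CB^2\log(em)s_i$. Summing over $i$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:consistent}}
The functions $k,a,b$ depend on $z$ only through $(x,J)$. We may therefore assume that $\mathcal Z$ is compact and that these functions are continuous. The empirical measures converge weakly to $\mu$ almost surely.

Extend the empirical scalings to $\mathcal Z$ by their fixed-point equation. They are uniformly bounded above and below, and equicontinuous. Every limit point solves $u\cdot ku=1$, so they converge uniformly to $u$.

Center the empirical $\phi^-$, and extend the empirical $\phi^\pm$ by the normal equations $\phi^\pm=\bar a^\pm\mp P\phi^\pm$. They are uniformly bounded: for the plus sign by Lemma~\ref{lem:resolvent}, and for the minus sign by the uniform contraction of oscillations. The normal equations then make them equicontinuous. Every limit point solves the population normal equations. So the residuals converge uniformly, and Proposition~\ref{prop:formula} gives the claim.\qed

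\section{Appendix on the Lower Bound}\label{app:lower}
Dividing positions by $\sqrt\gamma$ while keeping velocities fixed leaves $k,a,b$ unchanged. We thus work in the ball of radius $\gamma^{-1/2}$, with
\[
k=e^{-|x-x'|^2},\qquad b=2v\cdot v',\qquad a^\pm=(x-x')\cdot(v\mp v').
\]
For a large integer $S$, put
\[
Z=S^q,\qquad D=\lceil\log Z\rceil,\qquad\sigma=\frac1{ZD},\qquad\delta=\frac1{ZD^3},\qquad W=2\sqrt{\log(1/\delta)}\asymp\sqrt D.
\]
The configuration below has diameter $O(SW)$. It fits in the ball for a suitable
\begin{equation}\label{eq:S}
S\asymp\big(\gamma\log(1/\gamma)\big)^{-1/2}.
\end{equation}
The symbol $o(\cdot)$ refers to $S\to\infty$.

\subsection{The construction}
In the planar grid $\{1,\dots,S\}\times\{1,\dots,S^{q-1}\}$, take every second row of unit squares. Join consecutive chosen rows by one square, alternately at the right and left ends. The boundary of this winding strip is a simple closed lattice curve. Remove the edge at the start of the strip. What remains is a self-avoiding path of length $\asymp Z$ that runs out along one side of the strip and returns along the other.

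Mark the squares in the first half of the strip at which it does not turn. There are $\asymp Z$ of them. Each has two sides on the path, at distance $\asymp Z$ along the path.

Map the grid into $\{1,\dots,S\}^q$ by $(i,j)\mapsto(i,p_j)$, where $(p_j)$ is a Hamiltonian path of $\{1,\dots,S\}^{q-1}$. This map is injective and sends edges to edges and unit squares to unit squares. Dilate by $W$ and call the resulting path $\Gamma$. We use three kinds of atoms, with unnormalized masses.
\begin{itemize}
\item \emph{Heavy atoms.} Divide each edge of $\Gamma$ into $\lceil W\rceil$ equal parts. Put mass $1$ at each division point, including the vertices. The velocity is the forward unit tangent of an edge containing the point. There are $M\asymp ZW$ heavy atoms.
\item \emph{Light atoms.} At the center $y$ of each marked square, put mass $\sigma^2X_y^2\le Z^{-2}$ with velocity $0$. The numbers $X_y\in[-D,D]$ are parameters.
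\item \emph{A remote atom.} At a fixed point at distance at least $10W$ from all others, put velocity $0$ and the mass that makes the total equal to a prescribed $\mathcal M\in[2M,Z^2]$.
\end{itemize}
Let $\HB(X)$ be the SIM of the normalized measure.
\begin{lemma}\label{lem:expansion}
There are numbers $F_0$ and $Q_y\asymp\delta M^2$, independent of $X$ and $\mathcal M$, such that, uniformly in $X$ and $\mathcal M$,
\[
\mathcal M\,\HB(X)=F_0-\sigma\sum_yQ_y|X_y|+O(U/D),\qquad U:=\sigma\sum_yQ_y\asymp Z/D^3.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:expansion}}
Below, $x,x'$ denote heavy atoms and $y,y'$ denote light atoms. Heavy atoms are $\frac12$-separated. The center of a square is at distance at least $W/2$ from every lattice line, and at least $W/\sqrt2$ from every other center. Summing Gaussians, first along each line and then over lines, gives
\begin{equation}\label{eq:gauss}
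\sum_{x'}k(x,x')\big(1+|x-x'|^2\big)\le C,\qquad\sum_xk(x,y)\le C\delta,\qquad k(y,y')\le\delta^2\quad(y\ne y').
\end{equation}
The kernel between the remote atom and any other atom is at most $\delta^{400}$. Note also that $M\delta\le CD^{-5/2}$.

\paragraph{The heavy atoms alone.}
Let $\pi^0(x,x')=\nu_xk(x,x')\nu_{x'}$ have unit row sums, and put $F_0=\Hs(\pi^0)$. Then $\nu_x\le1$, and \eqref{eq:gauss} gives $\nu_x\asymp1$. Write $\En(\psi)=\int(\nabla^-\psi)^2d\pi^0$. Consecutive atoms on $\Gamma$ are joined with weight $\asymp1$, so
\begin{equation}\label{eq:resistance}
(\osc\psi)^2\le CM\,\En(\psi).
\end{equation}

Let $\Phi$ be twice the arclength along $\Gamma$. We claim that $\int(a^--\nabla^-\Phi)^2d\pi^0\le CZ$. The integrand vanishes on pairs interior to the same edge. Any other pair on the same or consecutive edges encloses a vertex of $\Gamma$. If its arc distance is $s$, it contributes at most $16s^2e^{-s^2/2}$, and these contributions sum to $O(1)$ per vertex. All remaining pairs are at distance at least $W$, and together they contribute $O(M^4\delta^4)=O(1)$. This proves the claim.

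Let $\phi^0$ be a minimizer for $R^-(\pi^0)$. By orthogonality, $\En(\phi^0-\Phi)\le CZ$. Then \eqref{eq:resistance} gives $\osc(\phi^0-\Phi)\le C\sqrt{MZ}=o(M)$. Normalize $\phi^0$ so that $|\phi^0|\le CM$, and define
\begin{equation}\label{eq:Q}
Q_y=2\min_t\sum_xk(x,y)\,\nu_x\big(a^-(x,y)-\phi^0(x)+t\big)^2.
\end{equation}
The optimal $t$ is $O(M)$, and $Q_y\le C\delta M^2$ by \eqref{eq:gauss}. For the reverse bound, keep two atoms nearest to the midpoints of the two distinguished sides of the square. They have $k(x,y)\ge\delta/e$ and $|a^-(x,y)|\le W$, and their values of $\phi^0$ differ by $\asymp M$. Thus $Q_y\asymp\delta M^2$.

\paragraph{The full scaling.}
Let $\tilde\pi(j,l)=\tilde\nu_jk(j,l)\tilde\nu_l$ have the unnormalized masses as its row sums. Atoms of zero mass are discarded and given $\tilde\nu_j=0$. By homogeneity, $\mathcal M\HB(X)=\Hs(\tilde\pi)$.

Each $\tilde\nu_j$ is at most the square root of the mass at $j$. With \eqref{eq:gauss}, this gives $\tilde\nu_x\asymp1$ and $\tilde\nu_y(\tilde\nu_y+s_y)=\sigma^2X_y^2$ for some $0\le s_y\le C\delta$. Therefore
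\begin{equation}\label{eq:light}
\tilde\nu_y=\sigma|X_y|+O(\delta).
\end{equation}
The total weight of heavy--light pairs is $O(\delta)$. That of pairs of distinct light atoms is $O(\delta^2)$, and that of off-diagonal pairs involving the remote atom is $O(\delta^{100})$.

Apply Lemma~\ref{lem:delete} to $\tilde\pi\succeq0$, deleting all atoms that are not heavy. The numbers $\eta_x=\nu_x/\tilde\nu_x-1$ are bounded, so the lemma gives $\sum_x\eta_x^2\le C\delta$. Let $\varpi$ be obtained from $\tilde\pi$ by replacing $\tilde\nu_x$ with $\nu_x$ at the heavy atoms. The integral in \eqref{eq:relative} is $O(M+\delta M^2)=O(M)$. Hence
\begin{equation}\label{eq:replace}
\Hs(\tilde\pi)=\Hs(\varpi)+O(M\sqrt\delta)=\Hs(\varpi)+O(\sqrt Z).
\end{equation}

\paragraph{The terms $b$ and $R^+$.}
We have $\int b\,d\varpi=\int b\,d\pi^0$, since $b$ vanishes unless both atoms are heavy. Also $R^+(\varpi)\ge R^+(\pi^0)$. The minimizer $\phi^+$ for $\pi^0$ satisfies $2\sum_x\phi^+(x)^2\le\int(\nabla^+\phi^+)^2d\pi^0\le CM$. Extend it by zero. The new diagonal pairs contribute nothing. The other new pairs contribute $O(M\delta)$ in total if their length is at most $\sqrt M$, and the longer ones have $k\le e^{-M}$. So $R^+(\varpi)=R^+(\pi^0)+O(1)$.

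\paragraph{The term $R^-$.}
Put $\Sigma=\sum_y\tilde\nu_yQ_y\le UD$. Extend $\phi^0$ by the optimal values of $t$ in \eqref{eq:Q}, and by zero at the remote atom. This gives
\[
R^-(\varpi)\le R^-(\pi^0)+\Sigma+O(\delta^2M^2).
\]
Conversely, take any $\phi$ and put $\psi=\phi-\phi^0$ on the heavy atoms. After adding a constant to $\phi$, \eqref{eq:resistance} gives $\|\psi\|_\infty^2\le CM\En(\psi)$. The heavy pairs contribute exactly $R^-(\pi^0)+\En(\psi)$. By the triangle inequality, the heavy--light pairs contribute at least
\[
\big(\sqrt\Sigma-C\sqrt\delta\,\|\psi\|_\infty\big)_+^2\ge\Sigma-C\sqrt{\Sigma\,\delta M\,\En(\psi)}.
\]
Minimizing over the value of $\En(\psi)$ gives $R^-(\varpi)\ge R^-(\pi^0)+\Sigma-C\delta M\Sigma$.

Finally, $\delta M\Sigma=O(UD^{-3/2})$, and \eqref{eq:light} gives $\Sigma=\sigma\sum_yQ_y|X_y|+O(UD^{-2})$. Together with \eqref{eq:replace}, this proves the lemma.\qed

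\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{The case $n\le Z^4$.}
Take $\mathcal M=\max\{2M,n/Z^2\}$. Let $\xi+D$ be binomial with parameters $(2D,\frac12)$. For every function $f$,
\[
\big|\E[(-1)^\xi f(\xi)]\big|=4^{-D}\big|\Delta^Df(0)\big|,
\]
where $\Delta$ is the centered second difference. So the laws of $\xi$ conditioned to be even and to be odd agree on polynomials of degree less than $2D$. Since $\Delta|\cdot|=2\cdot1_{\{0\}}$ on the integers, their means of $|\xi|$ differ by $4^{1-D}\binom{2D-2}{D-1}\asymp D^{-1/2}$.

Define two priors by drawing all $X_y$ independently from one of these two laws. Under either prior, $\sigma\sum_yQ_y|X_y|$ has standard deviation $O(UD/\sqrt Z)$. Put $s=UD^{-1/2}/\mathcal M$. By Lemma~\ref{lem:expansion} and Chebyshev's inequality, under each prior $\HB(X)$ lies within $o(s)$ of a constant with probability $1-o(1)$. The two constants are $\asymp s$ apart.

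A sample can be generated as follows. Choose each heavy atom with probability $1/\mathcal M$, each label $y$ with probability $Z^{-2}/\mathcal M\le1/n$, and the remote atom otherwise. If the label $y$ is chosen, output the light atom $y$ with probability $X_y^2/D^2$, and the remote atom otherwise.

The first stage does not depend on $X$. The probability that some label is chosen at least $D$ times in $n$ draws is at most $CZ/D!=o(1)$. Outside this event, and given the first stage, the probability of any output is a product over $y$ of polynomials in $X_y$ of degree less than $2D$. Its mean is the same under both priors. So the two laws of the sample are at total variation distance $o(1)$.

Thresholding an estimator midway between the two constants gives a test between the priors, whose two error probabilities must sum to $1-o(1)$ or more. Hence every estimator has worst-case risk
\[
\gtrsim s\gtrsim D^{-4}\min\{1,Z^3/n\}.
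\]

\paragraph{The case $n>Z^4$.}
Take $\mathcal M=2M$ and $X_y=t\in[0,1]$ for all $y$. By Lemma~\ref{lem:expansion}, the values of SIM at $t=0$ and $t=1$ differ by $\asymp U/M\asymp D^{-7/2}$. The remote atom has mass $\asymp M$, so the squared Hellinger distance between the measures at $t$ and $t'$ is at most
\[
C(t-t')^2Z\sigma^2/M\le C(t-t')^2/Z^2.
\]
Divide $[0,1]$ into $\lceil C'\sqrt n/Z\rceil$ equal intervals, with $C'$ large. For each interval, the laws of the $n$-sample at its endpoints are at total variation distance at most $1/2$. On some interval, SIM changes by $\gtrsim D^{-7/2}Z/\sqrt n$. The same testing argument shows that the worst-case risk is at least of this order.

\paragraph{Conclusion.}
We have $Z^3/n\ge Z/\sqrt n$ exactly when $n\le Z^4$. So for every $n$ the minimax risk is
\[
\gtrsim D^{-4}\min\{1,\ Z/\sqrt n+Z^3/n\}.
\]
By \eqref{eq:S}, $Z\asymp(\gamma\log\frac1\gamma)^{-q/2}$ and $D\asymp\log\frac1\gamma$. This proves the theorem.\qed

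\end{document}
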